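\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage,mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\KS}{\textit{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\begin{document}
\title{Uniform and non-uniform Kolmogorov complexity\\ of logical problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose we are given a program that maps $a$ to $b$, and need advice to find $b$. Muchnik proved that, for the worst program, advice chosen after seeing the program must be as long as advice that serves all programs: non-uniform complexity equals uniform complexity. We show how far this extends to other problems built from strings by $\land$, $\lor$ and $\to$. Formulas are fixed, and all bounds have logarithmic precision.

If the premise consists of $k$ implications (a message for $k$ recipients) and the conclusion is a string, the largest ratio of the two complexities is exactly $k$. For formulas in $k\ge2$ variables with an arbitrary premise and a Harrop conclusion (for example, one without $\lor$), the largest ratio is exactly $k$. It is exactly $k-1$ if the premise has no $\lor$.

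The restriction on the conclusion cannot be dropped. We give a formula whose non-uniform complexity on a typical quadruple $x,y,x+y,x-y$ modulo $2^n+1$ is logarithmic, while its uniform complexity lies between $n^{\Omega(1)}$ and $O(\sqrt n)$. On another quadruple with the same complexity profile its uniform complexity is linear.
\end{abstract}

\section{Messages for several recipients}

This section introduces the two complexities and compares them for a conjunction of implications. Section~2 treats arbitrary premises, and Section~3 treats a disjunctive conclusion.

\subsection*{Problems and their two complexities}

We use the language of Shen and Vereshchagin~\cite{sv}; see also~\cite[Chapter~13]{suv}. A \emph{problem} is a set of binary strings, called its \emph{solutions}. A string $a$ is identified with the problem $\{a\}$. The solutions of $X\land Y$ are the pairs $\langle x,y\rangle$, and those of $X\lor Y$ are the tagged strings $\langle0,x\rangle$ and $\langle1,y\rangle$, where $x\in X$ and $y\in Y$. The solutions of $X\to Y$ are the programs that map every solution of $X$ to a solution of $Y$. Put $\KS(Y|x)=\min_{y\in Y}\KS(y|x)$, and define $\KS(Y)$ in the same way. The \emph{uniform} and \emph{non-uniform} complexities of passing from a premise $X$ to a conclusion $Y$ are
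$$
U(X,Y)=\KS(X\to Y),\qquad W(X,Y)=\max_{x\in X}\KS(Y|x).
$$
Clearly $W\le U+O(1)$. Muchnik~\cite{crypto} observed that $U$ may be much greater than $W$ for a specially constructed set $X$. He then proved that for $X=(a\to b)$ and $Y=b$ both are equal to $\min\{\KS(a),\KS(b)\}$ with logarithmic precision. Here $a$ is a key, $b$ is a plaintext, a solution of $X$ is an encrypted message, and $W$ is the best secrecy that a message can provide.

We ask what remains of this equality for other formulas. The complexities of a number of individual formulas are found in~\cite{sv,suv}. Muchnik and Vereshchagin~\cite{mv} showed that the complexity of a conjunction of two implications is not determined by the \emph{complexity profile} of the strings, that is, by the complexities of all their subtuples. To our knowledge, no comparison of $U$ and $W$ for general formulas was known.

Throughout, the strings from which problems are built have length at most $N$, and so do the components of all tuples considered. Solutions may have any length. The signs $\approx$, $\lesssim$, $\gtrsim$ allow an additive error $O(\log N)$, with a constant that depends only on the formulas. In the examples $N=O(n)$ and $n\ge2$.

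\subsection*{Two tools}

The first tool is Muchnik's theorem on conditional codes for several conditions~\cite{codes}; see also~\cite{mrs} and~\cite[Chapter~12]{suv}:
\begin{quote}
Let $r$ be fixed. For all strings $z,y_1,\ldots,y_r$ of length $O(N)$ there is a string $h$ of length $\max_i\KS(z|y_i)$ such that $\KS(h|z)\approx0$ and $\KS(z|y_i,h_i)\approx0$ for every $i$, where $h_i$ is the prefix of $h$ of length $\KS(z|y_i)$.
\end{quote}

The second is a general form of the selection argument that proves Theorem~1 of~\cite{crypto}. Consider tuples $\omega=(\omega_v)_{v\in V}$ with a fixed finite index set, and write $\omega_K$ for the subtuple indexed by $K$. Let $K$ and $J$ be disjoint subsets of $V$. A set of tuples is \emph{$(K,J)$-separated} if any two distinct members agree in all coordinates from $K$ and differ in all coordinates from $J$.

\begin{lemma}\label{select}
Let $J$ be nonempty and let $p$ be any string. If $\KS(\omega|T,p)\le m$ for every $(K,J)$-separated set $T$ containing $\omega$, then $\KS(\omega_v|\omega_K,p)\lesssim m$ for some $v\in J$.
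\end{lemma}

\textbf{Proof}. We may assume $m\le N$. Consider the tuples that agree with $\omega$ on $K$ and satisfy the same hypothesis as $\omega$. There are only finitely many sets $T$ to check, so these tuples can be enumerated from $N,m,\omega_K,p$. Keep a tuple if it differs from each previously kept one in all coordinates from $J$.

The final set $T$ of kept tuples is separated. Hence each of its members has complexity at most $m$ given $T,p$, and $\#T<2^{m+1}$. Whether or not $\omega$ is kept, it agrees with a kept tuple in some coordinate $v\in J$. The ordinal number of that tuple describes $\omega_v$.\eop

\subsection*{The upper bound}

Let $k$ recipients have keys $a_1,\ldots,a_k$ and need plaintexts $b_1,\ldots,b_k$. Let $d$ be the string we want to hide. Put
$$
X=(a_1\to b_1)\land\dots\land(a_k\to b_k).
$$
A \emph{route} is a sequence $i_1,\ldots,i_j$ of distinct indices, where $0\le j\le k$. Let $c_t$ be the list of the pairs $\langle a_i,b_i\rangle$ for the first $t$ indices of the route. The \emph{cost} of the route is
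$$
\KS(a_{i_1}|c_0)+\dots+\KS(a_{i_j}|c_{j-1})+\KS(d|c_j).
$$

\begin{theorem}\label{th:routes}
Up to $O(\log N)$, the uniform complexity $U(X,d)$ equals the least cost of a route. Moreover, $U(X,d)\lesssim k\,W(X,d)$.
\end{theorem}

\textbf{Proof}. A route gives a solution of $X\to d$. This solution stores the conditional descriptions counted in the cost. It alternately computes a key and obtains the corresponding plaintext from its input, and finally computes $d$. So $U\lesssim$ the least cost.

Let $\omega=(a_1,b_1,\ldots,a_k,b_k,d)$, and suppose that $t$ indices of a route have been chosen. Let $K$ consist of the coordinates of the $t$ chosen pairs. Let $J$ consist of the coordinates of the other keys and of $d$. From a $(K,J)$-separated set $T\ni\omega$ we can compute a string $f_T$ that solves $X$ for all members of $T$: use constant programs for the chosen indices and tables for the others. Also, $d$ identifies $\omega$ within $T$. Therefore
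$$
\KS(\omega|T)\le W+O(1),\qquad \KS(\omega|T,p)=O(1),\eqno(1)
$$
where $p$ is a solution of $X\to d$ of least complexity.

By Lemma~\ref{select} and the second bound in~(1), either $\KS(d|c_t,p)\approx0$, or $\KS(a_i|c_t,p)\approx0$ for a new index $i$. In the first case we end the route, and $\KS(p|c_t)\gtrsim\KS(d|c_t)$. In the second case we append $i$, and
$$
\KS(p|c_t)\approx\KS(a_i,p|c_t)\gtrsim\KS(a_i|c_t)+\KS(p|c_{t+1}).
$$
Adding these inequalities, we see that $U=\KS(p)\gtrsim$ the cost of this route.

Now build a route using the first bound in~(1). Every term of its cost is $\lesssim W$. If it ends before $k-1$ indices have been chosen, we are done. Otherwise stop after $k-1$ indices, put $c=c_{k-1}$, and let $z=\langle a,b\rangle$ be the remaining pair. It suffices to show that the cheaper way of finishing the route costs $\lesssim W$:
$$
\min\{\KS(d|c),\ \KS(a|c)+\KS(d|a,b,c)\}\lesssim W.\eqno(2)
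$$
Take codes $h_1,h_2$ of $z$ for the conditions $\langle a,c\rangle$ and $\langle d,c\rangle$, one of them a prefix of the other. A solution of $X$ can be computed from $c,h_1$ and $O(\log N)$ bits, so $\KS(d|c,h_1)\lesssim W$.

If $h_2$ is a prefix of $h_1$, then $\KS(z|d,c,h_1)\approx0$, and
$$
\KS(d|c,h_1)\gtrsim\KS(a,b,d|c)-|h_1|\approx\KS(a|c)+\KS(d|a,b,c).
$$
Otherwise $h_1$ is a prefix of $h_2$. The string $h_2$ is incompressible given $d,c$ (with our precision), hence so is $h_1$. By symmetry of information, $\KS(d|c,h_1)\approx\KS(d|c)$. In both cases (2) follows.\eop

\subsection*{A combinatorial statement}

To show that the factor $k$ is needed, we use a set of tuples that meets every small product set sparsely. Random sets of a similar kind are used in~\cite{cmrsv} to construct strings without common information. Fix $k\ge2$ and put $\ell=4kn$. Write $\BB^n$ for the set of $n$-bit strings. For a function
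$$
F\colon(\BB^n)^k\times(\BB^\ell)^{k-1}\to\BB^\ell,
$$
let $G_F$ be the set of tuples $(a_1,b_1,\ldots,a_k,b_k)$ with $b_k=F(a_1,\ldots,a_k,b_1,\ldots,b_{k-1})$.

\begin{lemma}\label{sparse}
There is a function $F$ with the following properties.

\textup{(a)} Only $O(n)$ members of $G_F$ have given values of $b_1,\ldots,b_k$. For each $j$, only $O(n)$ members have given values of all components other than $b_j$.

\textup{(b)} If $1\le M\le2^{2n}$ and $X_1,\ldots,X_k\subset\BB^n\times\BB^\ell$ have at most $M$ elements each, then $X_1\times\dots\times X_k$ contains fewer than $3kM$ members of $G_F$.
\end{lemma}

\textbf{Proof}. Choose $F$ uniformly at random. Any $t$ distinct tuples all belong to $G_F$ with probability at most $2^{-\ell t}$.

Each constraint in (a) is satisfied by at most $2^\ell$ tuples. The probability that $t$ of them belong to $G_F$ is at most $1/t!$. There are $2^{O(n)}$ constraints, so for a suitable $t=O(n)$ property (a) fails with probability less than $1/2$.

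In (b) we may assume that the sets have exactly $M$ elements. There are at most $2^{(n+\ell)kM}\le2^{5k^2nM}$ ways to choose them, and at most $(2^{2kn})^{3kM}$ ways to choose $3kM$ tuples in their product. So (b) fails with probability at most
$$
\sum_{M\ge1}2^{5k^2nM}\,(2^{2kn-\ell})^{3kM}=\sum_{M\ge1}2^{-k^2nM}<1/2.
$$
Hence some $F$ has both properties.\eop

\subsection*{The example and its cryptographic meaning}

\begin{theorem}\label{th:recipients}
Fix $k\ge2$. For every $n$ there are two tuples $\omega=(a_1,b_1,\ldots,a_k,b_k)$, with keys of length $n$ and plaintexts of length $4kn$, whose complexity profiles agree up to $O(\log n)$ and which have the following properties for $d=b_1\ldots b_k$.
\begin{itemize}
\item For the first tuple, $U(X,d)\approx W(X,d)\approx kn$.
\item For the second tuple, $U(X,d)\approx kn$ and $W(X,d)\approx n$. Moreover, if a string $f$ satisfies $\KS(b_j|a_j,f)\le n/2$ for all $j$, then $\KS(\omega|a_i,f)\lesssim\KS(b_i|a_i,f)$ for some $i$.
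\end{itemize}
\end{theorem}

As the proof shows, all the keys together with any $k-1$ plaintexts form an incompressible string. In particular, no recipient's key and plaintext say anything about another recipient's key. Nevertheless, for the second tuple, every message that serves all the recipients lets one of them find all the keys and all the plaintexts. The length of the message does not matter.

The closest earlier result is due to Vereshchagin~\cite{disclosure}. He deduced from~\cite{mv} that the least disclosure of information for two recipients is not determined by the profile. By Theorem~\ref{th:routes}, the profile determines the best secrecy within a factor of $k$. Theorem~\ref{th:recipients} shows that this factor is exact.

\medskip
\textbf{Proof}. Let $F$ be any function of complexity $O(\log n)$ with property (a). Put $\sigma=kn+(k-1)\ell$, so that $\#G_F=2^\sigma$, and take $\omega\in G_F$ with $\KS(\omega)\ge\sigma$. Deleting one plaintext leaves $\sigma$ bits, which by (a) determine $\omega$ up to logarithmic advice. So the complexity of a subtuple that omits a plaintext is approximately its total length. A subtuple containing all the plaintexts has complexity $\approx\sigma$, again by (a). Thus the profile does not depend on $F$.

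A route with $k$ indices costs $\approx kn$. A route with $j<k$ indices costs $\approx jn+\sigma-j(n+\ell)\ge kn$. Hence $U\approx kn$.

For the first tuple, let $\hat a_i\in\BB^\ell$ have $a_i$ in its $i$th block of $n$ bits and zeros elsewhere. Define $F$ by the equation $\bigoplus_i(b_i\oplus\hat a_i)=0$. This function has property (a). The strings $b_i\oplus\hat a_i$ yield a solution $f$ of $X$ with $\KS(f)\lesssim(k-1)\ell$. Therefore $\KS(d|f)\gtrsim\sigma-(k-1)\ell=kn$.

For the second tuple, take the first $F$ that satisfies Lemma~\ref{sparse}. Let $f$ be as in the statement, and let $i$ maximize $\mu=\KS(a_i,b_i|f)$. For large $n$ we have $\mu<2n$. Apply (b) with every $X_j$ equal to the set of pairs of complexity at most $\mu$ given $f$. We get a set of $O(2^\mu)$ tuples that contains $\omega$ and is enumerable from $f,n,\mu$. Hence $\KS(\omega|f)\lesssim\KS(a_i,b_i|f)$.

The chain rule with condition $f$, whose error does not depend on the length of $f$, now gives $\KS(\omega|a_i,b_i,f)\approx0$. This proves the last claim. Applied to solutions of $X$, that claim gives $W\lesssim n$. Theorem~\ref{th:routes} gives $W\gtrsim n$.\eop

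\section{Arbitrary premises and classical truth tables}

We now consider \emph{formulas} built from a set $V$ of $k$ variables by $\land$, $\lor$ and $\to$, without negation. Substituting a tuple $\omega$ into $\Phi$ gives a problem $\Phi(\omega)$. Some solution of $\Phi(\omega)$ can always be computed from $\omega$, by using constant programs for the implications. In particular, $U$ and $W$ are $O(N)$.

\emph{Harrop formulas} are defined by induction. A variable is Harrop, a conjunction of Harrop formulas is Harrop, and $\Phi\to\Psi$ is Harrop if $\Psi$ is Harrop and $\Phi$ is arbitrary. Every formula without $\lor$ is Harrop.

A solution of a nested implication may inspect the code of its argument, and may diverge on arguments that are not solutions. Even so, the complexity of a Harrop formula turns out to be governed by its classical truth table.

\subsection*{Common solutions}

Say that $\Phi$ is \emph{true at} $K\subset V$ if it is classically true when the variables in $K$ are true and the others are false. Every formula is true at $V$. The \emph{agreement set} of two tuples is the set of coordinates in which they are equal. The idea of reading agreement sets as truth assignments comes from the theory of database dependencies~\cite{sdpf}.

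\begin{lemma}\label{sunflower}
Let $T$ be a nonempty $(K,V\setminus K)$-separated set.

\textup{(a)} If $\Phi$ is true at $K$, one can compute from $T$ a common solution of all $\Phi(\omega)$, $\omega\in T$.

\textup{(b)} If $\Phi$ is false at $K$, there is an algorithm \textup(a decoder\textup) that, given $T$ and $x$, outputs $\omega$ whenever $\omega\in T$ and $x\in\Phi(\omega)$.
\end{lemma}

\textbf{Proof}. We prove both claims by induction on $\Phi$. A true variable is constant on $T$, and the value of a false variable identifies the tuple.

For a true conjunction, pair the common solutions. For a false one, decode a false component. For a true disjunction, tag the common solution of a true part. For a false one, use the decoder indicated by the tag.

Let $\Phi=(A\to B)$. If $B$ is true, take the constant program that returns its common solution. If $A$ is false, take the program that decodes $\omega$ from its input and then computes a solution of $B(\omega)$. If $A$ is true and $B$ is false, the decoder applies $x$ to the common solution of $A$ and decodes the result.\eop

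Call a set of tuples \emph{$\Phi$-coherent} if $\Phi$ is true at the agreement set of any two of its members.

\begin{lemma}\label{coherent}
\textup{(a)} For every formula $\Phi$, one can enumerate from $N$ and $x$ a $\Phi$-coherent set $E_\Phi(x)$ that contains all tuples $\omega$ with $x\in\Phi(\omega)$.

\textup{(b)} Let $\Theta$ be Harrop. From $N$ and a program enumerating a nonempty $\Theta$-coherent set $S$, one can compute a common solution of all $\Theta(\omega)$, $\omega\in S$.
\end{lemma}

\textbf{Proof}. (a) Call two tuples \emph{rivals} if $\Phi$ is false at their agreement set $K$. The unordered pair of these tuples is $(K,V\setminus K)$-separated, so Lemma~\ref{sunflower} gives a decoder for it. Put $\omega$ into $E_\Phi(x)$ when, for each of its finitely many rivals $\omega'$, the decoder for $\{\omega,\omega'\}$ has returned $\omega$ on input $x$. This happens if $x\in\Phi(\omega)$, and it cannot happen for both of two rivals.

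(b) Use induction on $\Theta$. A variable is constant on $S$, so we take its value in the first tuple enumerated. For a conjunction, pair the two solutions. For $A\to B$, take the program that, on input $x$, applies the induction hypothesis to $B$ and $S\cap E_A(x)$. This set is coherent for both $A\to B$ and $A$, hence for $B$. If $\omega\in S$ and $x\in A(\omega)$, the set contains $\omega$, so the program returns a solution of $B(\omega)$.\eop

Given $\Theta$ and $\omega$, consider the following property of a string $q$:
$$
\text{whenever $\Theta$ is false at $K$, there is $v\notin K$ with $\KS(\omega_v|\omega_K,q)\approx0$.}\eqno(*)
$$

\begin{lemma}\label{criterion}
For every formula $\Theta$, all solutions of $\Theta(\omega)$ have property $(*)$. Conversely, if $\Theta$ is Harrop and $q$ has property $(*)$, then $\KS(\Theta(\omega))\lesssim\KS(q)$.
\end{lemma}

\textbf{Proof}. Let $q\in\Theta(\omega)$, and let $\Theta$ be false at $K$. By Lemma~\ref{sunflower}(b), $\KS(\omega|T,q)=O(1)$ for every $(K,V\setminus K)$-separated $T\ni\omega$. Lemma~\ref{select} gives $(*)$.

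Conversely, for each $K$ at which $\Theta$ is false, fix a variable $v_K\notin K$ and a program of length $O(\log N)$ that maps $\omega_K,q$ to $\omega_{v_K}$. Let $S$ be the set of tuples for which all these programs, with the same $q$, give correct results. It contains $\omega$ and is enumerable from $q$ and $O(\log N)$ bits. Two members that agree on such a $K$ also agree in $v_K$, so their agreement set is not $K$. Thus $S$ is $\Theta$-coherent, and Lemma~\ref{coherent}(b) applies.\eop

It follows that classically equivalent Harrop formulas have approximately equal complexities on every tuple of strings. In particular, every Harrop formula that is a classical tautology has complexity $O(\log N)$. For Peirce's law $((a\to b)\to a)\to a$ this is known, and is also proved by enumerating candidates that pass finitely many tests~\cite[Chapter~13]{suv}.

\subsection*{Main result}

For a formula $\Theta$ and a tuple $\omega$ put
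$$
\beta(\Theta,\omega)=\max_{K:\ \Theta\text{ is false at }K}\ \ \min_{v\notin K}\ \KS(\omega_v|\omega_K),
$$
with $\beta=0$ for tautologies. For example, $(a\to b)\to b$ is false only at the empty set, and $\beta$ is Muchnik's quantity $\min\{\KS(a),\KS(b)\}$.

\begin{theorem}\label{th:main}
Let $\Phi$ be any formula and $\Psi$ a Harrop formula, with $k$ variables in total. For a tuple $\omega$, let $U$ and $W$ be the two complexities of passing from $\Phi(\omega)$ to $\Psi(\omega)$, and let $\beta=\beta(\Phi\to\Psi,\omega)$. Then
$$
\beta\lesssim W\lesssim U\lesssim k\beta,
$$
and therefore $U\lesssim kW$. If $k\ge2$ and $\Phi$ contains no disjunction, then $U\lesssim(k-1)W$.
\end{theorem}

\textbf{Proof}. Put $\Theta=(\Phi\to\Psi)$; this is a Harrop formula. Suppose it is false at $K$, so that $\Phi$ is true and $\Psi$ is false there. Let $T\ni\omega$ be $(K,V\setminus K)$-separated. Lemma~\ref{sunflower}(a) computes from $T$ a solution $x$ of $\Phi(\omega)$. Some solution $y$ of $\Psi(\omega)$ has $\KS(y|x)\le W$, and Lemma~\ref{sunflower}(b) recovers $\omega$ from $y$ and $T$. So $\KS(\omega|T)\le W+O(1)$. Lemma~\ref{select} now gives $\beta\lesssim W$.

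Let $m\ge\beta$ be an integer of order $O(N)$. For each $K$ at which $\Theta$ is false, choose $v_K\notin K$ with $\KS(\omega_{v_K}|\omega_K)\le m$. For each variable $v$, apply the theorem on conditional codes to $\omega_v$ and all the conditions $\omega_K$ with $v_K=v$. After padding with zeros, we get an $m$-bit string $h_v$ such that
$$
\KS(h_v|\omega_v)\approx0,\qquad\KS(\omega_v|\omega_K,h_v)\approx0\quad\text{whenever }v_K=v.
$$
(If there is no such $K$, let $h_v$ consist of zeros.) The concatenation of the $k$ codes has property $(*)$. With $m=\beta$, Lemma~\ref{criterion} gives $U\lesssim k\beta$.

Now let $\Phi$ contain no disjunction. We show how to save one code. Take $m=W+\lceil\lambda\log N\rceil$, where $\lambda$ is a large constant, and put $D=\{v:\KS(\omega_v)\le m\}$.

Suppose first that $\Theta$ is true at some $L\subset D$ with $L\ne V$. Fix $w\notin L$. Let $q$ consist of $\omega_L$ and the strings $h_v\oplus h_w$ for $v\notin L\cup\{w\}$. Then $\KS(q)\lesssim(k-1)m$. To check $(*)$, let $\Theta$ be false at $K$; thus $K\ne L$. If $K$ omits a variable of $L$, the value of that variable is contained in $q$. Otherwise $K$ contains $L$ and some other variable $u$. From $\omega_u$ we get $h_u$ with logarithmic advice. Using $q$, we then get all $h_v$ with $v\notin L$, among them $h_{v_K}$, and finally $\omega_{v_K}$. So $(*)$ holds, and $U\lesssim(k-1)W$.

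Suppose now that there is no such $L$. Then $\Phi$ is true and $\Psi$ is false at every subset of $D$ other than $V$. Let $T\ni\omega$ be $(\varnothing,V\setminus D)$-separated. This set is $\Phi$-coherent and $\Phi$ is Harrop, so Lemma~\ref{coherent}(b) computes a solution $x$ of $\Phi(\omega)$ from $T$ and $N$. Take $y\in\Psi(\omega)$ with $\KS(y|x)\le W$. Since $\Psi$ is false at the agreement set of any two distinct members of $T$, the only element of $T\cap E_\Psi(y)$ is $\omega$. Hence $\KS(\omega|T)\lesssim W$, with a constant independent of $\lambda$.

If $D\ne V$, Lemma~\ref{select} gives $v\notin D$ with $\KS(\omega_v)\lesssim W$. For large $\lambda$ this contradicts the definition of $D$. If $D=V$, we may take for $T$ the set of all tuples, and get $U\lesssim\KS(\omega)\lesssim W$.\eop

\subsection*{Both constants are optimal}

\begin{theorem}\label{th:sharp}
For every $k\ge2$ there are formulas $\Phi$ and $\Phi'$ in the variables $v_1,\ldots,v_k$, the second without disjunction, such that for every $n$:

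\textup{(a)} some tuple of strings of length $O(n)$ has $W(\Phi,v_k)\approx n$ and $U(\Phi,v_k)\approx kn$\textup;

\textup{(b)} some tuple of strings of length $O(n)$ has $W(\Phi',v_k)\approx n$ and $U(\Phi',v_k)\approx(k-1)n$.
\end{theorem}

\textbf{Proof}. By Theorem~\ref{th:main}, it is enough to bound $W$ from above and $U$ from below. We denote a variable and its value by the same letter.

(a) Let $v_i$ be the prefix of length $in$ of an incompressible string of length $kn$, and let
$$
\Phi=(v_1\to v_k)\ \lor\ \bigvee_{i=2}^k\bigl(v_{i-1}\land(v_i\to v_k)\bigr).
$$
A solution of the $i$th part and $n$ more bits give $v_i$, and then $v_k$. So $W\lesssim n$.

The formula $\Phi$ is a classical tautology: if $v_i$ is the first false variable, then the $i$th part is true. Therefore $(\Phi\to v_k)\to v_k$ is a Harrop tautology and has logarithmic complexity. Hence $U\gtrsim\KS(v_k)\approx kn$.

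(b) Let $\Phi'$ be true at $K$ exactly when $v_k\in K$ or $\#K=1$. Such a formula can be written without $\lor$. Take the conjunction, over all other $K$, of the formulas $\bigwedge K\to\bigvee(V\setminus K)$, omitting the premise when $K$ is empty. Then replace each $A\lor B$ by $(A\to B)\to B$.

Let $rs$ be incompressible, where $|r|=(k-1)n$ and $|s|=(k-1)kn$. Let $v_i$ consist of the first $(i-1)n$ bits of $r$ and the first $(k-i)kn$ bits of $s$. Let $H$ be the set of all tuples of this form, for arbitrary $r,s$ of these lengths. Within $H$, each value of $v_i$ allows only $2^n$ values of $v_{i+1}$.

Given a solution $x$ of $\Phi'$, enumerate $E_{\Phi'}(x)\cap H$ and keep the tuples whose last component is new. Any two kept tuples agree in exactly one coordinate, and it is not the last. Fix one kept tuple. Those that agree with it in $v_i$ have pairwise different values of $v_{i+1}$, so there are at most $2^n$ of them. Thus at most $(k-1)2^n$ tuples are kept. One of them has the correct last component, so $W\lesssim n$.

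Let $p$ solve $\Phi'\to v_k$. This formula is false at $\{v_i\}$ for every $i<k$. By Lemma~\ref{criterion}, for each such $i$ there is $j(i)\ne i$ with $\KS(v_{j(i)}|v_i,p)\approx0$. If $j(i)<i$ for some $i$, then $\KS(p)\gtrsim\KS(v_{j(i)}|v_i)\gtrsim kn$. Otherwise the sequence $1,j(1),j(j(1)),\ldots$ reaches $k$. Then $\KS(v_k|v_1,p)\approx0$, and $\KS(p)\gtrsim\KS(v_k|v_1)\approx(k-1)n$.\eop

\textbf{Remark}. Every rational number $k/s>1$ is the largest ratio for some pair of formulas. Let $A_1=v_1$ and $A_j=(v_1\land\dots\land v_{j-1}\to v_j)$ for $1<j\le k$. Put $\Phi=\bigvee_{\#I=s}\bigwedge_{j\notin I}A_j$ and $\Psi=v_1\land\dots\land v_k$, and write $w_j=\KS(v_j|v_1,\ldots,v_{j-1})$. At most one $A_j$ is false under any assignment, so $\Phi$ is a tautology. As in (a), $U\approx\sum_jw_j$. On the other hand, $W$ is approximately the sum of the $s$ largest $w_j$. Indeed, descriptions of the $v_j$ with $j\in I$ suffice as advice, and the part indexed by $I$ has a solution of complexity $\lesssim\sum_{j\notin I}w_j$. So $U\lesssim(k/s)W$, with equality for independent incompressible strings of equal length.

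\section{A disjunctive conclusion: negative result and open questions}

Theorem~\ref{th:main} assumes that the conclusion is Harrop. It is known that choosing the tag of a disjunction can be expensive; see the discussion of pseudo-disjunction in~\cite[Chapter~13]{suv}. We show that this cost may be governed by a problem of additive combinatorics, and that the profile does not determine it even within a constant factor.

Let $Z=(a\to b)\land(b\to a)$, and put
$$
\Phi=Z\to(c\lor d),\qquad\Psi=(Z\to c)\lor(Z\to d).
$$
The implication $\Phi\to\Psi$ has the shape of the Kreisel--Putnam axiom. It is a classical tautology, so $\beta=0$. In this section $U$ and $W$ refer to this pair of formulas.

A \emph{net of order $M$} is a set of quadruples $(a,b,c,d)\in\{0,\ldots,M-1\}^4$, called \emph{points}, in which distinct points agree in at most one coordinate. A \emph{triangle} consists of three points such that every two of them agree in some coordinate, but no coordinate is common to all three. The three sides of a triangle therefore use three different coordinates.

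Put $M=2^n+1$. Since $M$ is odd, the quadruples $(x,y,x+y,x-y)$ modulo $M$ form a net, which we call the \emph{arithmetic net}. Let $2^{-\gamma(n)}$ be the largest density of a triangle-free subset of this net.

\begin{theorem}\label{th:negative}
For every $n$ there are two quadruples of strings of length at most $n+1$ with the following properties. In both, each component has complexity $\approx n$, each larger subtuple has complexity $\approx2n$, and $W\approx0$. For the first quadruple, $U\ge n/3-O(1)$. For the second, $U\approx\gamma(n)$, and
$$
\Omega(n^\delta)\le\gamma(n)\le O(\sqrt n)
$$
for an absolute constant $\delta>0$. At least half of the points of the arithmetic net can serve as the second quadruple.
\end{theorem}

Here is the informal reason why triangles appear. A program for $\Phi\to\Psi$ has to announce its tag after finding one point compatible with its input. Two more compatible points may be found later, and they may require the other tag. The three points then form a triangle. The next lemma shows that this is essentially the only obstacle.

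\begin{lemma}\label{triangles}
Let $\Lambda$ be a net of order $M$.

\textup{(a)} For every point of $\Lambda$ we have $W\le\KS(\Lambda)+O(1)$.

\textup{(b)} From a triangle-free set $S\subset\Lambda$ one can compute a program that solves $\Phi\to\Psi$ for all points of $S$.

\textup{(c)} If one program solves $\Phi\to\Psi$ for all points of $S\subset\Lambda$, then $S$ can be made triangle-free by deleting at most $2M$ points.
\end{lemma}

\textbf{Proof}. Write $a(P),b(P),c(P),d(P)$ for the coordinates of a point $P$. The relation $u\in Z(P)$ is enumerable. Two distinct points have a common solution of $Z$ exactly when they differ in both $a$ and $b$. All points of $\Lambda$ with a given value of $c$, or with a given value of $d$, have a common solution of $Z$, namely a pair of tables.

Let $P\in S\subset\Lambda$ and $g\in\Phi(P)$. For every unordered pair of points of $S$ that differ in both $a$ and $b$, fix their common solution of $Z$ given by tables. Call $Q\in S$ \emph{plausible} if $g$ returns $\langle0,c(Q)\rangle$ or $\langle1,d(Q)\rangle$ on the fixed solution of every such pair containing $Q$. Plausible points can be enumerated from $g$ and $S$, and $P$ is among them. Any two plausible points agree in some coordinate. Indeed, if they differ in $a$ and $b$, then one answer of $g$ is correct for both.

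(a) Take $S=\Lambda$ and find a plausible point. Two bits of advice name a coordinate in which it agrees with $P$. If we learn $c(P)$ or $d(P)$, a tagged constant program solves $\Psi(P)$. If we learn $a(P)$ or $b(P)$, we can solve $Z\to c$: the input gives the other of these two coordinates, and together they determine $P$ in $\Lambda$.

(b) We describe the action of the program on $g\in\Phi(P)$, where $P\in S$ is unknown. For each $Q\in S$, the recursion theorem effectively gives a pair of programs $u_Q$ with the following behavior. The first program maps $a(Q)$ to $b(Q)$, and the second maps $b(Q)$ to $a(Q)$. On any other input they first compute $g(u_Q)$. If its tag is $0$, they act as the tables of all points of $S$ with $d=d(Q)$. If its tag is $1$, they act as the tables of all points of $S$ with $c=c(Q)$.

In every case $u_Q\in Z(Q)$. Search for a plausible $Q$ such that $g(u_Q)$ is $\langle0,c(Q)\rangle$ or $\langle1,d(Q)\rangle$. The search ends, because $P$ qualifies. Suppose that the answer is $\langle0,c(Q)\rangle$; the other case is symmetric.

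Call a point \emph{admissible} if it is plausible and either equals $Q$ or differs from $Q$ in $d$. Then $P$ is admissible. Otherwise $P\ne Q$ and $d(P)=d(Q)$, so $u_Q\in Z(P)$, and the answer of $g$ on $u_Q$ is wrong for $P$.

Output $\langle0,h\rangle$, where $h$, on input $u$, searches for an admissible $P'$ with $u\in Z(P')$ and returns $c(P')$. Let $u\in Z(P)$. The search ends, again because $P$ qualifies. Suppose that $c(P')\ne c(P)$. The points $P,P'$ have a common solution of $Z$, so they also differ in $a$ and $b$. Being plausible, they agree in $d$. Being admissible and distinct, they both differ from $Q$ in $d$. But each agrees with $Q$ in some coordinate, so $Q,P,P'$ form a triangle in $S$. This is impossible, so $h$ is correct.

(c) Let $p$ be the program. Delete each point that is the only point of $S$ with its value of $c$, or the only one with its value of $d$. At most $2M$ points are deleted.

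Suppose that the remaining points contain a triangle $Q,P,P'$. One of its sides uses $c$ or $d$. By symmetry, assume $d(P)=d(P')$. Then each of $P,P'$ agrees with $Q$ in $a$, $b$ or $c$. Choose $Q'\in S$ with $Q'\ne Q$ and $c(Q')=c(Q)$.

Define a program $g$ by the recursion theorem. On input $u$, it runs the test $u\in Z(Q)$ and the computation of $p(g)$ in parallel. If the test succeeds first, $g$ returns $\langle0,c(Q)\rangle$. If $p(g)$ is computed first, $g$ returns $\langle1,d(P)\rangle$ when $p(g)$ has tag $0$, and $\langle0,c(Q)\rangle$ otherwise. There are three cases.
\begin{itemize}
\item The value $p(g)$ is undefined. Then $g\in\Phi(Q)$, so $p$ fails for $Q$.

\item The value $p(g)$ is defined and does not have tag $0$. Then $g$ always returns $\langle0,c(Q)\rangle$, so it solves $\Phi$ for both $Q$ and $Q'$. Hence $p(g)=\langle1,h\rangle$, where $h$ solves $Z\to d$ for both. On their common solution of $Z$, the program $h$ must return both $d(Q)$ and $d(Q')$. These values differ.

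\item We have $p(g)=\langle0,h\rangle$. Then $g$ is total, and we claim that $g\in\Phi(P)$. The answer $\langle1,d(P)\rangle$ is always correct. If $g$ returns $\langle0,c(Q)\rangle$ on some $u\in Z(P)$, then also $u\in Z(Q)$. So $P$ and $Q$ differ in $a$ and $b$, hence agree in $c$, and this answer is correct too. In the same way $g\in\Phi(P')$. On a common solution of $Z(P)$ and $Z(P')$, the program $h$ must return both $c(P)$ and $c(P')$. These values differ.
\end{itemize}
Each case gives a contradiction.\eop

\textbf{Proof of Theorem~\ref{th:negative}}. Let $\Lambda$ be a net of order $M$ that has complexity $O(\log n)$ and at least $M^2/11$ points. Let $R$ be the largest size of a triangle-free subset of $\Lambda$. By Lemma~\ref{triangles}(c), one program solves $\Phi\to\Psi$ for at most $R+2M$ points. Counting short descriptions, we see that at least half of the points $P$ satisfy both
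$$
\KS(P)\ge2n-O(1)\quad\text{and}\quad U\ge\log_2\frac{\#\Lambda}{R+2M}-O(1).\eqno(3)
$$
Any two coordinates determine a point of $\Lambda$, so these points have the required profile. By Lemma~\ref{triangles}(a), they have $W\approx0$. We apply this to two nets.

\emph{A random net.} Choose two independent random functions $F,G$ from $\{0,\ldots,M-1\}^2$ to $\{0,\ldots,M-1\}$, and consider the quadruples $(x,y,F(x,y),G(x,y))$. Join two of them by an edge if they agree in at least two coordinates. The expected degree of a vertex is at most $2M\cdot(2/M)+M^2\cdot M^{-2}=5$. So the average degree is at most $10$ with probability at least $1/2$. In that case Tur\'an's theorem gives an independent set, that is, a net, with at least $M^2/11$ points.

Put $s=\lceil4M^{5/3}\rceil$, and suppose that this net has a triangle-free subset of size $s$. Let $E_1,E_2,E_3$ be the projections of the subset to the coordinates $(a,b)$, $(a,c)$ and $(b,c)$. Each has $s$ elements. For $(x,y)\in E_1$, the value $F(x,y)$ is the only $z$ with $(x,z)\in E_2$ and $(y,z)\in E_3$, since another such $z$ would give a triangle. Thus the three sets prescribe $s$ values of $F$. The probability that this happens for some three $s$-element sets is at most
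$$
\binom{M^2}{s}^3M^{-s}\le\left(\frac{e^3M^5}{s^3}\right)^s\le(e/4)^{3s}<1/2.
$$
Hence there is a net with at least $M^2/11$ points and $R<s$. The first such net has complexity $O(\log n)$, and (3) gives $U\ge n/3-O(1)$.

\emph{The arithmetic net.} Here $R=2^{-\gamma(n)}M^2$. Also $R\ge M$, because the points with $x=0$ contain no triangle. So (3) gives $U\ge\gamma(n)-O(1)$.

For the opposite bound we cover the net by translates, as Chandra, Furst and Lipton did in communication complexity~\cite{cfl}. Translates of a triangle-free set are triangle-free. With positive probability, $O(n2^{\gamma(n)})$ random translates of a largest such set cover the net. A cover of this size can be found from $n$ by search. So every point lies in a triangle-free set of complexity $\lesssim\gamma(n)$, and Lemma~\ref{triangles}(b) gives $U\lesssim\gamma(n)$.

It remains to estimate $\gamma(n)$. In terms of the parameters $(x,y)$, the triangles are the following triples, with $t\ne0$:
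$$
\begin{array}{l|c}
\text{points}&\text{coordinate not used by the sides}\\ \hline
(x,y),\ (x,y+t),\ (x+t,y)&d\\
(x,y),\ (x,y-t),\ (x+t,y)&c\\
(x,y),\ (x+t,y-t),\ (x+t,y+t)&b\\
(x,y),\ (x-t,y+t),\ (x+t,y+t)&a
\end{array}
$$
In each row the unused coordinate takes three values of the form $z,z-t,z+t$. Behrend's construction~\cite{behrend}, applied inside $[0,M/2)$, gives a set $B\subset\mathbb Z_M$ of density $\rho=2^{-O(\sqrt n)}$ that contains no such triple. Choose four independent random translates of $B$, and keep the points whose four coordinates lie in the respective translates. The resulting set is triangle-free and has expected density $\rho^4$. Hence $\gamma(n)=O(\sqrt n)$.

The triples in the first row are known as \emph{corners}. Jaber, Liu, Lovett, Ostuni and Sawhney~\cite{corners} proved that there is $\delta>0$ such that, for every finite abelian group $A$, a corner-free subset of $A\times A$ has density at most $\exp(-\Omega((\log\#A)^\delta))$. Taking $A=\mathbb Z_M$, we get $\gamma(n)=\Omega(n^\delta)$.\eop

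\bigskip
\textbf{Open questions}

\begin{enumerate}
\item For which pairs of formulas does Muchnik's equality $U\approx W$ hold on all tuples? For a Harrop conclusion, is the largest ratio always rational, and can it be computed from the formulas?

\item Theorem~\ref{th:sharp}(b) uses nested implications. What is the largest ratio for $k$ variables if the conclusion is a variable and the premise is a conjunction of clauses $u_1\land\dots\land u_r\to v$?

\item Is it decidable whether a formula has complexity $O(\log N)$ on all tuples of strings? By Lemma~\ref{criterion}, a Harrop formula has this property exactly when it is a classical tautology. Theorem~\ref{th:negative} shows that truth tables do not suffice in general.
\end{enumerate}

\end{document}
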